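# A sampling law for learning displacement processes without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement gives an exponential advantage in learning a bosonic displacement process when every time bin of the sensor carries its own signal mode. We determine how much of this advantage remains above that Nyquist rate. Let $n$ signal modes of unrestricted amplitude be spread evenly over $(1+\eta)n$ fixed, lossless time bins, with $0<\eta<1$. The learner probes and measures the bins one at a time, adaptively, and each probe has mean photon number at most $E$. For almost every choice of known bin gains, learning to resolution $\kappa$ with $E=\kappa^a$, $a>1$, takes $\kappa^{\,n\max\{0,\,1-a\eta^2\}/(1+\eta)+o(1)}$ samples as $\kappa\to\infty$. For the same gains, the optimal squared error for a single waveform is $E^{-\eta^2+o(1)}$. Thus the exponential advantage at equal probe energy persists up to twice the Nyquist rate, yet one spare bin removes it if the energy is large enough. The condition on the gains is necessary: for band-limited signals and an even number of identical bins, no finite energy removes the advantage.

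---

Oh *et al.* proved that learning an $n$-mode random displacement channel without entanglement takes exponentially many samples [1]. Liu *et al.* demonstrated the resulting advantage with a train of optical pulses [2]. They also extended the bound to learners that adapt from one pulse to the next, and proposed learning in the temporal domain as a subject for further study.

The temporal setting has a resource that their bound does not address, namely the sampling rate. The bound assumes one sensor mode per signal mode. With two sensor modes per signal mode, a learner can read one quadrature from each and needs no entanglement, as is familiar from parameter estimation [3]. For example, the two equal-energy halves of a pulse would serve. The question is what happens between these two rates.

Recent work treats general properties of classical fields [4], stationary signals [5], the benefit of squeezing for continuous signals [6], and the energy cost of one prescribed Fourier component [7]. Grid states measure both quadratures of a small displacement [8], and they remove the entanglement advantage for sufficiently narrow displacement distributions [9]. In classical signal processing, oversampling allows a waveform to be recovered from modular samples [10]. These methods do not settle the question for signals of unrestricted amplitude, because a finite-energy grid state pays for its fine resolution with large random jumps in the readout.

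Here we find the exact trade-off between sampling rate, probe energy and sample complexity in the high-resolution limit, for almost all bin gains.

*Context.*—Each use of the process draws $\alpha\in\mathbb C^n$ from an unknown distribution. It then displaces $M=n+k$ successive modes by the entries of $A\alpha$, where $A$ is a known matrix. The excess sampling rate is $\eta=k/n$. We assume that $A$ is *balanced*: any fraction of the bins sees at least that fraction of the signal dimensions. This includes a periodic band-limited waveform read by a regular clock. It also includes $n$ pulses read by $n+1$ bins whose boundaries fall inside the pulses.

The task and the entanglement-free learners are those of Ref. [2]. After all measurements, the learner must estimate the characteristic function $\lambda(\beta)$ at a query with $|\beta|^2\le\kappa n$. Each bin receives a fresh single-mode probe and is measured destructively, with unlimited classical feedback. We add a cap $E$ on the mean photon number of every probe. Two-mode squeezing with Bell measurements solves the task with a constant number of samples at $E=\kappa n$.

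*The sampling law.*—Fix a balanced coupling with $1\le k<n$, and multiply each bin by a known gain. For almost all gains, including gains arbitrarily close to one, the entanglement-free sample complexity at $E=\kappa^a$, $a>1$, satisfies

$$
\lim_{\kappa\to\infty}\frac{\log N}{\log\kappa}=\max\Big\{0,\ \frac{n^2-a\,k^2}{n+k}\Big\}. \tag{1}
$$

This is Theorem 1 of the Supplementary Material. Entanglement can therefore be exchanged for energy, and the required energy grows from order $\kappa$ to $\kappa^{1/\eta^2+o(1)}$. The corresponding optimal squared error in reconstructing one realization of $\alpha$ is

$$
E^{-\eta^2+o(1)}. \tag{2}
$$

This law interpolates between the constant error imposed by the uncertainty principle at $\eta=0$ and Heisenberg scaling at $\eta=1$. In particular, $n+1$ oscillators that never interact can measure all $2n$ quadratures of an unbounded signal to any precision.

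*Provable, scalable quantum advantage.*—The lower bound needs no genericity and no limit. For band-limited signals with gains bounded below, and $4\le\kappa\le E$, Theorem 2 gives

$$
N\ \ge\ \epsilon^{-2}\big(c\,\kappa/E^{\eta^2}\big)^{n/(1+\eta)}, \tag{3}
$$

where $\epsilon$ is the accuracy and $c>0$ does not depend on $n$. Fix any $\eta<1$, let $\kappa$ be a sufficiently high power of $n$, and set $E=\kappa n$. An entangled learner then needs $O(1)$ samples, while an entanglement-free learner with the same probe energy needs $n^{\Omega(n)}$.

The proof compares each bin's likelihood function at two scales. The uncertainty principle sets one scale and the energy sets the other. Interpolating between them produces the square in Eq. (2).

*Process reconstruction.*—The optimal probes are superpositions of widely separated squeezed states. Their interference fringes carry fine information about the signal, but each readout also jumps by a large random amount. The $k$ spare bins supply $k$ linear checks. We choose the fringe frequencies so that their large parts cancel in these checks while the jumps do not. The checks then identify all the jumps, and the slow beats that remain reveal the signal. This adapts real interference alignment from communication theory [11].

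Unequal gains are what keep the jumps from cancelling too. For a band-limited signal and an even number $M<2n$ of identical bins, a partial transposition on alternate bins gives $N\ge(\kappa/4)^{n-k}/(150\epsilon^2)$ at every finite energy (Theorem 3).

*Outlook.*—The lower bounds also apply to lossy apparatus. The matching protocol assumes no loss and exact calibration, and we make no claim that its decoder is efficient. The coupling is held fixed as the resolution grows, and probes entangled across bins are outside the class considered. The energy cap applies to each preparation. A budget averaged over samples is a different resource [7]. The exponents under these other conditions remain open.

---

# Supplementary Material

## I. Theory

### A. Preliminaries

Write $\omega(x,y)=2\,\mathrm{Im}(x^\dagger y)$, so that $D(x)D(y)=e^{-i\omega(x,y)/2}D(x+y)$. On $\mathbb C^m$, define

$$
G_s(z)=(\pi s)^{-m}e^{-|z|^2/s},\qquad \mathcal N_s(\rho)=\int G_s(z)\,D(z)\rho D(z)^\dagger\,dz .
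$$

The distance from a real number $\varphi$ to $2\pi\mathbb Z$ is denoted $\|\varphi\|_{2\pi}$.

**Definition 1 (Oversampled process).** Let $M=n+k$ and $A\in\mathbb C^{M\times n}$ with $\|A\|\le1$. One sample draws $\alpha\sim p$ and applies $D((A\alpha)_t)$ in bin $t=1,\dots,M$. The characteristic function is $\lambda(\beta)=\mathbb E_p\,e^{i\omega(\alpha,\beta)}$.

**Definition 2 (Entanglement-free scheme).** In each bin the learner prepares a single-mode state and applies an arbitrary POVM to the output. Both may depend on classical randomness and on all earlier outcomes. Outcome sets are countable. The scheme has *energy* $E$ if every state it may prepare has mean photon number at most $E$.

We write $N(\kappa,E)$ for the least number of samples with which such a scheme achieves $|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon$ with probability at least $2/3$. This must hold for every $p$ and every query with $|\beta|^2\le\kappa n$, revealed after the measurements. Throughout, $0<\epsilon\le1/5$.

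**Definition 3 (Balanced coupling).** Put $\theta=n/M$. The matrix $A$ is *balanced* if $\operatorname{rank}A_T\ge\theta|T|$ for every set $T$ of rows.

A matrix in which any $n$ rows are independent is balanced. This covers the bidiagonal coupling of $n$ pulses to $n+1$ staggered bins. It also covers the *Fourier coupling* $A_{tf}=M^{-1/2}e^{2\pi ift/M}$, $0\le f<n$.

We use three standard facts about matroids [12,13].

- **(F1)** If $A$ is balanced, there is a probability distribution $w$ on the $n$-element sets $T$ with $\det A_T\neq0$ under which each row belongs to $T$ with probability $\theta$. This follows from Edmonds' description of the base polytope.
- **(F2)** Let $H$ and $U$ have entries in a field $\mathbb F$, and let $\mu_1,\dots,\mu_M$ be algebraically independent over $\mathbb F$. Then $\operatorname{rank}(H\operatorname{diag}(\mu)U)=\min_T(\operatorname{rank}H^T+\operatorname{rank}U_{T^c})$, where $H^T$ denotes the columns indexed by $T$. This is Cauchy–Binet combined with matroid intersection.
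- **(F3)** Generic vectors chosen one from each of the real subspaces $V_t$, $t\in T$, have rank $\min_{F\subseteq T}\big(\dim\sum_{t\in F}V_t+|T\setminus F|\big)$.

Define
$$B(A)=\min_w\prod_T|\det A_T|^{-2w_T},$$
where the minimum is over the distributions in (F1).

For the Fourier coupling, Cauchy–Binet shows that $w_T=|\det A_T|^2$ is admissible. The entropy of $w$ is at most $\log\binom Mn$, so $B\le\binom Mn$. If $k\le n$ and the rows are multiplied by gains at least $g_0$, then $B\le(2/g_0)^{2n}$.

### B. Main theorems

Let $\mathrm{err}(E)$ be the infimum of those $\nu$ for which some one-sample scheme of energy $E$ achieves $\Pr(|\hat\alpha-\alpha|^2\le\nu)\ge2/3$ for every $\alpha\in\mathbb C^n$.

**Theorem 1 (Sampling law).** *Let $A_0$ be balanced, with $1\le k<n$. For almost every $g\in(0,1]^M$, the coupling $A=\operatorname{diag}(g)A_0$ has the following properties.*

*(i) For every $a>1$,*
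$$\lim_{\kappa\to\infty}\frac{\log N(\kappa,\kappa^a)}{\log\kappa}=\max\Big\{0,\frac{n^2-ak^2}{n+k}\Big\}.$$
*If $a>n^2/k^2$, then $N=O(\epsilon^{-2})$ for all large $\kappa$.*

*(ii) $\mathrm{err}(E)=E^{-k^2/n^2+o(1)}$ as $E\to\infty$.*

*Nonadaptive schemes attain both exponents.*

**Theorem 2 (Lower bound).** *There is a universal $c>0$ such that, for every balanced $A$ with $0\le k\le n$ and all $4\le\kappa\le E$,*
$$N(\kappa,E)\ge\frac{c^n}{B(A)\,\epsilon^2}\left(\frac{\kappa^{n^2}}{E^{k^2}}\right)^{1/M}.$$

**Theorem 3 (Equal gains).** *Let $A$ be the Fourier coupling.*

*(i) If $M$ is even and $n\le M<2n$, then $N(\kappa,E)\ge(\kappa/4)^{n-k}/(150\epsilon^2)$ for every $\kappa\ge4$ and every finite $E$.*

*(ii) If $M\ge2n$, single-mode squeezing and homodyne detection give an estimate of $\alpha$ with the same distribution as two-mode squeezing and Bell measurement at the same probe energy.*

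Section II proves Theorem 2 and the lower bounds in Theorem 1. Section III proves the upper bounds. Section IV proves Theorem 3.

## II. Lower bound on sample complexity

### A. Hypothesis testing

The first step is the three-peak reduction of Refs. [1,2], in the form we need.

**Lemma 1.** *Let $v=\kappa/4\ge1$ and $S\ge4$, and let $I$ be a nonempty set of signal coordinates. Suppose that, for $\alpha\sim G_S$, every one-sample scheme of energy $E$ and every estimator satisfy $\mathbb E\,e^{-v|\alpha_I-\hat\alpha_I|^2}\le\Xi$. Then $N(\kappa,E)\ge1/(150\epsilon^2\Xi)$.*

*Proof.* Draw $\gamma\sim G_v$ on $\mathbb C^I$. Compare $p_0=G_S$ with $p_\pm=G_S\,(1\pm5\epsilon\sin\omega(\alpha,\gamma))$, where the sign is uniformly random and fixed across samples.

With probability at least $1/2$ we have $v/4\le|\gamma|^2\le\kappa n$. In that case
$$|\lambda_\pm(\gamma)-\lambda_0(\gamma)|=\tfrac52\epsilon\,(1-e^{-4S|\gamma|^2})>2\epsilon ,$$
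so the two records of a successful learner differ by at least $1/3$ in total variation. Hence $\mathbb E_\gamma\mathrm{TVD}\ge1/6$.

Let $u_j$ be the posterior mean of $\sin\omega(\alpha,\gamma)$ in sample $j$ under $p_0$. The likelihood ratio of the full record is
$$\tfrac12\sum_\pm\prod_j(1\pm5\epsilon u_j)\ \ge\ \prod_j\sqrt{1-25\epsilon^2u_j^2}\ \ge\ 1-25\epsilon^2\sum_ju_j^2 .$$
Thus $\mathrm{TVD}\le25\epsilon^2\sum_j\mathbb E_0u_j^2$.

If $\alpha'$ is an independent draw from the posterior, then $\mathbb E_\gamma\mathbb E_0u_j^2\le\mathbb E\,e^{-v|\alpha_I-\alpha'_I|^2}$. This is at most $\Xi$, because $\alpha'$ is itself an estimator. ∎

### B. One bin at two scales

The next inequality follows from the beam-splitter identity used in Refs. [1,2,14].

**Lemma 2.** *For an $m$-mode state $\rho$ and $v\ge1$, we have $\mathcal N_{1/v}(\rho)\le v^m\mathcal N_v(\rho)$.*

*Proof.* For a pure state $\phi$,
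$$
\operatorname{Tr}[\phi\,\mathcal N_u(\rho)]=\int\frac{dz}{\pi^m}\,e^{-u|z|^2}\operatorname{Tr}[(\rho\otimes\phi)\,D(z)\otimes D(-z)]
=\frac{1}{(1+u)^m}\operatorname{Tr}\Big[(\rho\otimes\phi)\Big(\frac{u-1}{u+1}\Big)^{\hat n_-}\Big].
$$
Here $\hat n_-$ counts photons in the difference modes of the two systems. Replacing $u=v$ by $u=1/v$ multiplies the prefactor by $v^m$ and reverses the sign of the nonnegative number $(v-1)/(v+1)$. ∎

**Lemma 3.** *Let $1\le v\le E$ and $1/2\le\theta\le1$. Let $\rho$ be a single-mode state with mean photon number at most $E$. There are states $\sigma,\tau$, depending only on $\rho$ and $E$, with the following property. For every bounded $\Pi\ge0$, the function $f(z)=e^{-v|z|^2}\operatorname{Tr}[\Pi D(z)\rho D(z)^\dagger]$ satisfies*
$$\|f\|_{1/\theta}\le C\,E^{1-\theta}\operatorname{Tr}[\Pi\,\mathcal N_v(\sigma)]^{\theta}\operatorname{Tr}[\Pi\,\mathcal N_E(\tau)]^{1-\theta},$$
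*where $C$ is universal.*

*Proof.* For $j\ge1$, let $P_j$ project onto photon numbers in $[(2^{j-1}-1)E,(2^j-1)E)$, and put $\rho_j=P_j\rho P_j$. Markov's inequality gives $\operatorname{Tr}\rho_j\le2^{2-j}$. Cauchy–Schwarz gives $\rho\le2\sum_jj^2\rho_j$. Define $f_j$ as $f$, with $\rho_j$ in place of $\rho$. By Lemma 2,
$$\|f_j\|_1=\frac\pi v\operatorname{Tr}[\Pi\,\mathcal N_{1/v}(\rho_j)]\le\pi b_j,\qquad b_j:=\operatorname{Tr}[\Pi\,\mathcal N_v(\rho_j)].$$

Let $\vartheta_u=\mathcal N_u(|0\rangle\langle0|)$ be the thermal state, and take $u=2^jE$. Its eigenvalues on the range of $P_j$ are at least $1/(e(u+1))$, so $\rho_j\le6eE\,\vartheta_u$. The pointwise bound $e^{-|z|^2}G_u(y-z)\le\frac{u+1}{u}G_{u+1}(y)$ then gives
$$\|f_j\|_\infty\le9eE\,c_j,\qquad c_j:=\operatorname{Tr}[\Pi\,\vartheta_{2^jE+1}].$$

Now use $\|f_j\|_{1/\theta}\le\|f_j\|_1^\theta\|f_j\|_\infty^{1-\theta}$. Since $6\theta-2(1-\theta)\ge2$, Hölder's inequality yields
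$$\|f\|_{1/\theta}\le CE^{1-\theta}\Big(\sum_jj^6b_j\Big)^\theta\Big(\sum_jj^{-2}c_j\Big)^{1-\theta}.$$
Take $\sigma\propto\sum_jj^6\rho_j$ and $\tau\propto\sum_jj^{-2}\vartheta_{(2^j-1)E+1}$. Both sums have universally bounded trace. ∎

### C. Combining the bins

We need three classical inequalities.

First, completing the square shows that for every $\hat\alpha$ there is an $\alpha_*$ such that
$$G_S(\alpha)e^{-v|\alpha-\hat\alpha|^2}\le G_S(\alpha_*)e^{-v|\alpha-\alpha_*|^2}\quad\text{for all }\alpha. \tag{S1}$$

Second, let $\mathsf P(o|x)$ be a probability kernel with $x\in\mathbb C^M$, and let the points $\alpha_o$ be arbitrary. With convolution taken in $x$,
$$
\sum_oG_S(\alpha_o)\,(G_s*\mathsf P)(o|A\alpha_o)\le\int dx\,\max_\alpha G_S(\alpha)G_s(x-A\alpha)\le\pi^{-n}\Big(\frac1S+\frac1s\Big)^n. \tag{S2}
$$
The integral equals the peak of the Gaussian posterior density, which is $\pi^{-n}\det(S^{-1}+s^{-1}A^\dagger A)$.

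Third, for nonnegative functions $f_t$ we have the Brascamp–Lieb type bound [15]
$$\int_{\mathbb C^n}\prod_tf_t((A\Delta)_t)\,d\Delta\le B(A)\prod_t\|f_t\|_{1/\theta}. \tag{S3}$$
To see this, write $\prod_tf_t=\prod_T\big(\prod_{t\in T}f_t^{1/\theta}\big)^{w_T}$. Apply Hölder's inequality, and change variables to $A_T\Delta$ in each factor.

**Proposition 1.** *Let $A$ be balanced, $k\le n$ and $1\le v\le E$. For $\alpha\sim G_E$, every one-sample scheme of energy $E$ satisfies*
$$\mathbb E\,e^{-v|\hat\alpha-\alpha|^2}\le C^nB(A)\big(E^{k^2}/v^{n^2}\big)^{1/M},$$
*where $C$ is universal.*

*Proof.* Fix the classical randomness. A record $o=(o_1,\dots,o_M)$ has likelihood
$$\mathsf P(o|x)=\prod_t\operatorname{Tr}[\Pi_tD(x_t)\rho_tD(x_t)^\dagger],$$
where $\rho_t$ depends on $o_{<t}$ and $\Pi_t$ depends on $o_{\le t}$. Replace every $\rho_t$ by its state $\sigma$ from Lemma 3 to obtain $\mathsf P_\sigma$, and define $\mathsf P_\tau$ likewise. These are probability kernels, because the replacement states depend only on earlier outcomes.

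For each $o$, apply (S1) and call the resulting centre $\alpha_o$. Put $\Delta=\alpha-\alpha_o$ and use $|\Delta|^2\ge\sum_t|(A\Delta)_t|^2$. Then apply (S3) and Lemma 3, absorbing the displacement by $(A\alpha_o)_t$ into $\Pi_t$. The expectation is at most
$$
B(A)\,C^ME^k\sum_oG_E(\alpha_o)\,\big[(G_v*\mathsf P_\sigma)(o|A\alpha_o)\big]^\theta\big[(G_E*\mathsf P_\tau)(o|A\alpha_o)\big]^{1-\theta}.
$$
By Hölder's inequality and (S2), the sum is at most $v^{-n\theta}E^{-n(1-\theta)}$. Finally, $n\theta=n^2/M$ and $k-n(1-\theta)=k^2/M$. ∎

Lemma 1 with $S=E$ now proves Theorem 2, and hence the lower bound in Theorem 1(i).

For Theorem 1(ii), take $v=C'E^{k^2/n^2}$, with $C'$ large enough that the bound of Proposition 1 is at most $1/3$. Since $k<n$, we have $v\le E$ for large $E$. Then $\frac23e^{-v\,\mathrm{err}(E)}\le\frac13$, so $\mathrm{err}(E)\ge(\ln2)/v$.

## III. Process reconstruction

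### A. Problem setting

Choose $H\in\mathbb C^{k\times M}$ with $\ker H=\operatorname{im}A_0$. Denote its columns by $h_t$, and let $\mathrm{rk}(T)$ be the rank of the columns in $T$. Every $x=A\alpha$ obeys the checks
$$\sum_th_tx_t/g_t=0. \tag{S4}$$

The vectors of $\operatorname{im}A_0$ supported in $T$ form a space of dimension $|T|-\mathrm{rk}(T)$. This dimension also equals $n-\operatorname{rank}(A_0)_{T^c}$, which is at most $\theta|T|$. Therefore
$$\mathrm{rk}(T)\ge k|T|/M. \tag{S5}$$

We assume that the numbers $\mu_t=g_t^{-2}$ are algebraically independent over the field $\mathbb F$ generated by the entries of $H$ and their conjugates. Since $\mathbb F$ is countable, this holds for almost every $g$.

Choose generic unit complex numbers $u_t$, which will be the antisqueezed directions. Define the real subspace
$$\mathcal K=\{\alpha:(A\alpha)_t\in\mathbb Ru_t\text{ for all }t\}.$$
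It consists of the signals invisible to the squeezed quadratures. Let $\mathcal K_T\subseteq\mathcal K$ be the subspace on which $A\alpha$ is supported in $T$.

The space $\mathcal K_T$ is isomorphic to the space of real linear relations among the vectors $u_th_t$, $t\in T$. Apply (F3) to the real planes $\mathbb Ch_t$ and use (S5):
$$\dim\mathcal K_T=\max_{F\subseteq T}\big(|F|-2\,\mathrm{rk}(F)\big)\le\frac{n-k}{k}\,\mathrm{rk}(T). \tag{S6}$$
In particular, $\dim\mathcal K=n-k$.

**Proposition 2.** *Fix $s\in(0,1]$, $\delta\in(0,1/20)$ and $b>0$, and put $a(s)=1+s(n^2-k^2)/k^2$. For all large $R$ and every $\beta_0\in\mathbb C^n$ with $|\beta_0|\le R$, there is a nonadaptive one-sample scheme of energy $R^{2a(s)+O(\delta)}$ with the following property. For every $\alpha$, except with probability $R^{-b}$, the error $\Delta=\hat\alpha-\alpha$ satisfies*
$$|\Delta|\le CR^{1-2s},\qquad\operatorname{dist}(\Delta,\mathcal K)\le1/R,\qquad\|\omega(\Delta,\beta_0)\|_{2\pi}\le\delta .$$
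*The constant in $O(\delta)$ depends only on $n$ and $k$, and $C$ does not depend on $R$, $\alpha$ or $\beta_0$.*

Sections III B and III C prove this proposition. We first fix a large integer $Q$ and then let $R\to\infty$. Constants $C$ depend on neither. Constants $C_Q$ may depend on $Q$.

### B. Choice of frequencies

Consider the additive subgroup of $\mathbb C$ generated by the monomials of degree at most $m$ in the conjugated entries of $H$. Its rank grows at most polynomially in $m$. Hence two consecutive such groups $\Gamma_0\subseteq\Gamma$ have ranks $d_0$ and $d$ with $d_0\ge(1-\delta)d$. This is the monomial construction of Ref. [11]. Let $\xi_1,\dots,\xi_d$ be a $\mathbb Z$-basis of $\Gamma$.

Let $K$ be the least integer for which $L=Kd$ satisfies
$$Q^{(1-10\delta)L}\ge R^{(2s+4\delta)(n-k)/k}. \tag{S7}$$
Then $K=\Theta(\log R)$ and $R^{2s/k}\le Q^L\le R^{2s(n-k)/k+O(\delta)}$.

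Bin $t$ uses $L$ frequencies, arranged in $K$ groups:
$$c_{tql}=\xi_l\zeta_q/g_t+\gamma_{tql},\qquad q=1,\dots,K,\quad l=1,\dots,d.$$
The *carriers* $\zeta_q$ are large, and the *offsets* satisfy $|\gamma_{tql}|\le CR$. For $j_t\in\mathbb Z^L$, write $j_t\cdot c_t=\sum_{q,l}j_{tql}c_{tql}$.

**Lemma 4 (Separation of jumps).** *There are carriers with $|\zeta_q|\le C_QR^{1+4\delta}(4Q+1)^{LM/2k}$ such that every nonzero integer array $j=(j_1,\dots,j_M)$ with entries in $[-2Q,2Q]$ satisfies*
$$\Big|\sum_th_t\,(j_t\cdot c_t)/g_t\Big|\ge\tfrac12R^{1+4\delta}.$$

*Proof.* Let $Z=\{\sum_lj_l\xi_l:|j_l|\le2Q\}$, a set of size $(4Q+1)^d$. The array $j$ corresponds to vectors $J_1,\dots,J_K\in Z^M$, not all zero. The carriers contribute $\sum_q\zeta_qH\operatorname{diag}(\mu)J_q$ to the sum.

Let $X\subseteq\mathbb C^k$ be the span of the vectors $H\operatorname{diag}(\mu)J_q$. Only finitely many subspaces $X$ can occur, and their number does not depend on $K$.

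Fix $X$. Consider the span of $\{J\in Z^M:H\operatorname{diag}(\mu)J\in X\}$, and let the columns of $U$ be a basis chosen from this set. Take $T$ attaining the minimum in (F2). By (S5),
$$\operatorname{rank}U\le|T|+\operatorname{rank}U_{T^c}\le\frac Mk\big(\mathrm{rk}(T)+\operatorname{rank}U_{T^c}\big)\le\frac Mk\dim X .$$
In particular, $X\ne0$ when $j\ne0$. A subspace of dimension $u$ contains at most $|Z|^u$ points of $Z^M$. So at most $(4Q+1)^{LM\dim X/k}$ arrays have span $X$.

Draw the $\zeta_q$ independently and uniformly from the unit disc. For a given $j$, select $\dim X$ linearly independent vectors $H\operatorname{diag}(\mu)J_q$ and condition on the other carriers. The carrier contribution has norm at most $y$ with probability at most $C_Qy^{2\dim X}$.

The union bound over $j$ is less than one when $y$ is a small constant times $(4Q+1)^{-LM/2k}$. Take a successful choice and multiply it by $R^{1+4\delta}/y$. The offsets contribute only $C_QLR$, which is negligible. ∎

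We next show that the carriers cancel from suitable combinations of phases. Each $p\in\Gamma_0^k$ defines an integer array $\nu$ by $h_t^\dagger p=\sum_l\nu_{tl}\xi_l$. By (S4), for every $\Delta\in\mathbb C^n$,
$$\Phi_{q,\nu}(\Delta):=\sum_{t,l}\nu_{tl}\,\omega((A\Delta)_t,c_{tql})=\sum_{t,l}\nu_{tl}\,\omega((A\Delta)_t,\gamma_{tql}). \tag{S8}$$

Let $\mathcal C$ consist of the arrays obtained from a basis of $\Gamma_0^k$, together with one array $\nu^*$ that is nonzero in every bin. Such a $\nu^*$ arises from a suitable $p\in\mathbb Z^k$, since (S5) implies that no $h_t$ vanishes. We say that group $q$ *accepts* $\Delta$ if $\|\Phi_{q,\nu}(\Delta)\|_{2\pi}\le Q^{2\delta-1}$ for all $\nu\in\mathcal C$.

Call the first $\lceil3\delta K\rceil$ groups *pilots*. For these, choose offsets of size at most $CR$ with
$$\sum_l\nu^*_{tl}\gamma_{tql}=\big(A(A^\dagger A)^{-1}\beta_0\big)_t .$$
Then $\Phi_{q,\nu^*}(\Delta)=\omega(\Delta,\beta_0)$ for every pilot $q$.

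Define the rectangles
$$\mathcal E_t=\{e\in\mathbb C:\ |\mathrm{Re}\,\bar u_te|\le R^{1+3\delta},\ |\mathrm{Im}\,\bar u_te|\le R^{-1-\delta}\}.$$

**Lemma 5 (Resolution).** *The remaining offsets can be chosen so that the following holds. Suppose $(A\Delta)_t\in2\mathcal E_t$ for all $t$, and all but at most $2\delta K$ groups accept $\Delta$. Then $\Delta$ satisfies the three bounds of Proposition 2.*

*Proof.* The rectangle condition gives $|\Delta|\le CR^{1+3\delta}$ and $\operatorname{dist}(\Delta,\mathcal K)\le CR^{-1-\delta}$. Some pilot accepts, so $\|\omega(\Delta,\beta_0)\|_{2\pi}\le Q^{2\delta-1}\le\delta$. It remains to improve the bound on $|\Delta|$.

Draw the nonpilot offsets independently and uniformly from the disc of radius $\Omega=R^{2s-1}\le R$. Round $\Delta$ to the nearest point $z$ of a cubic lattice in $\mathcal K$ with spacing $1/(Q\Omega)$. By (S8), this changes each nonpilot phase by at most $C/Q+CR^{-\delta}$. Thus at least $(1-6\delta)K$ nonpilot groups accept $z$ at twice the tolerance. Call any lattice point with this property and with $|z|\le CR^{1+3\delta}$ a *survivor*.

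Fix a lattice point $z$ for which $T=\{t:|(Az)_t|\ge1/\Omega\}$ is nonempty. For $t\in T$, the phases $\omega((Az)_t,\gamma_{tql})$ are independent and have bounded densities modulo $2\pi$.

The arrays in $\mathcal C$, restricted to $T$, have rank at least $d_0\,\mathrm{rk}(T)$. Indeed, the map $p\mapsto(h_t^\dagger p)_{t\in T}$ is injective when $p$ is supported on a suitable set of $\mathrm{rk}(T)$ coordinates. An integer matrix of full row rank maps the uniform measure on a torus to the uniform measure. So, conditionally on the offsets outside $T$, one group accepts $z$ at twice the tolerance with probability at most
$$CQ^{-(1-2\delta)d_0\mathrm{rk}(T)}\le\tfrac14Q^{-(1-4\delta)d\,\mathrm{rk}(T)}.$$
The groups are independent, and there are at most $2^K$ sets of groups. Hence $z$ survives with probability at most $Q^{-(1-10\delta)L\,\mathrm{rk}(T)}$.

The lattice points with a given $T$ lie within $C/\Omega$ of $\mathcal K_T$. So at most $C_QR^{(2s+3\delta)\dim\mathcal K_T}$ of them have norm at most $CR^{1+3\delta}$. By (S6) and (S7), the expected number of survivors with nonempty $T$ is at most
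$$\sum_{T\ne\emptyset}C_QR^{-\delta(n-k)\mathrm{rk}(T)/k}\longrightarrow0 .$$
Fix offsets for which there is no such survivor. Every survivor then has $|z|\le C/\Omega$, and therefore $|\Delta|\le CR^{1-2s}$. ∎

### C. Protocol

*Probe and measurement.*—Let $\phi_t$ be the squeezed vacuum whose characteristic function $\chi_t(e)=\langle\phi_t|D(e)|\phi_t\rangle$ satisfies
$$|\chi_t(e)|^2=\exp\!\big[-R^{-2-4\delta}(\mathrm{Re}\,\bar u_te)^2-R^{2+4\delta}(\mathrm{Im}\,\bar u_te)^2\big].$$
Fix a smooth, nonzero, real function $f_*$ with compact support in $(0,1)$. Let $f(m)\propto f_*(m/Q)$, normalized in $\ell^2(\mathbb Z)$. In bin $t$, prepare the normalized version of
$$|\psi_t\rangle=\sum_{m\in\mathbb Z^L}\Big(\prod_{q,l}f(m_{ql})\Big)D(m\cdot c_t)|\phi_t\rangle .$$
Measure the POVM $D(y)|\psi_t\rangle\langle\psi_t|D(y)^\dagger\,dy/(\pi\|\psi_t\|^2)$. The outcome is $y_t=(A\alpha)_t+z_t$, where the noise $z_t$ has density $|\langle\psi_t|D(z)|\psi_t\rangle|^2/(\pi\|\psi_t\|^4)$.

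*Noise.*—Put $F_j(\varphi)=\sum_mf(m+j)f(m)e^{-im\varphi}$. It satisfies $|F_j|\le1$ and vanishes for $|j|\ge Q$. Repeated summation by parts gives $|F_j(\varphi)|\le C_p(Q\|\varphi\|_{2\pi})^{-p}$ for every $p$, uniformly in $j$. So for any prescribed $b'$ and all large $Q$,
$$|F_j(\varphi)|\le Q^{-b'}\quad\text{whenever }\|\varphi\|_{2\pi}>Q^{\delta-1}.$$

Expand both copies of $\psi_t$, and group the terms by the difference $j$ of their indices. The Weyl relations give
$$\langle\psi_t|D(z)|\psi_t\rangle=\sum_je^{-i\omega(z,\,j\cdot c_t)/2}\,\chi_t(z-j\cdot c_t)\prod_{q,l}F_{j_{ql}}(\varphi_{ql}), \tag{S9}$$
where $\varphi_{ql}=\omega(z-\tfrac12j\cdot c_t,\ c_{tql})$.

At $z=0$, the term $j=0$ equals one. Lemma 4, applied to arrays supported in one bin, places every other $j\cdot c_t$ outside $\mathcal E_t$. There are only polynomially many terms in $R$, so $\|\psi_t\|\to1$.

Call $z$ *good for bin $t$* if there is a $j$ with entries in $(-Q,Q)$ such that

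- $z-j\cdot c_t\in\mathcal E_t$, and
- all but at most $\delta K/M$ of the phases obey $\|\varphi_{ql}\|_{2\pi}\le Q^{\delta-1}$.

If $z$ is not good, then each term of (S9) either has $z-j\cdot c_t\notin\mathcal E_t$ or has $\prod|F|\le Q^{-b'\delta K/M}$. The triangle inequality in $L^2$ gives
$$\Pr(z_t\text{ is not good})^{1/2}\le C(2Q)^L\big(e^{-R^{2\delta}/2}+Q^{-b'\delta L/(Md)}\big).$$
Choose $b'$ with $b'\delta/(Md)\ge2+bk/s$. This choice does not depend on $Q$. Since $Q^L\ge R^{2s/k}$, all the $z_t$ are good except with probability $R^{-b}$.

*Decoding.*—Output any $\hat\alpha$ for which every residual $y_t-(A\hat\alpha)_t$ is good, or zero if there is none. Suppose the true noises are good, so that such an $\hat\alpha$ exists. Write
$$z_t=j_t\cdot c_t+e_t,\qquad y_t-(A\hat\alpha)_t=j'_t\cdot c_t+e'_t,\qquad e_t,e'_t\in\mathcal E_t .$$
Subtracting and applying (S4) gives
$$\Big|\sum_th_t\big((j_t-j'_t)\cdot c_t\big)/g_t\Big|\le CR^{1+3\delta}.$$
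Lemma 4 forces $j=j'$. Hence $(A\Delta)_t=e_t-e'_t\in2\mathcal E_t$, and the two sets of phases differ by exactly $\omega((A\Delta)_t,c_{tql})$.

At most $2\delta K$ groups contain an exceptional phase. In every other group, $\|\Phi_{q,\nu}(\Delta)\|_{2\pi}\le CQ^{\delta-1}\le Q^{2\delta-1}$. So Lemma 5 applies.

To obtain countable outcomes, round each $y_t$ to a fine grid and accept residuals within one grid step of a good point. A sufficiently fine grid changes only the constants above.

*Energy.*—Every component of $\psi_t$ is a Gaussian state whose centre and width are at most
$$Y=C_QL\,R^{1+4\delta}(4Q+1)^{LM/2k}.$$
Hence $\|\hat n^p\psi_t\|\le C_pQ^LY^{2p}$ for every integer $p$. By Jensen's inequality, the mean photon number is at most $(2C_pQ^L)^{1/p}Y^2$. Take $p$ large, and take $Q$ large enough that $4Q+1\le Q^{1+\delta}$. The energy is then at most
$$R^{\,2+2s(n-k)M/k^2+O(\delta)}=R^{2a(s)+O(\delta)}.$$
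This proves Proposition 2. ∎

### D. Sample complexity

Take $s=1$ and $\beta_0=0$. Proposition 2 gives error $C/R$ at energy $R^{2n^2/k^2+O(\delta)}$, which completes the proof of Theorem 1(ii).

If $a>n^2/k^2$, use this scheme with $R=\kappa^{1/2+\delta}$ and $\delta$ small. Except with probability $R^{-b}$, we have $\omega(\Delta,\beta)=O(\kappa^{-\delta})$ for every allowed query. The average of $e^{i\omega(\hat\alpha,\beta)}$ over $O(\epsilon^{-2})$ samples therefore solves the task.

Now let $1<a\le n^2/k^2$, and choose $s$ with $a(s)<a$. Again put $R=\kappa^{1/2+\delta}$, with $\delta<\epsilon/4$ small enough that the energy is at most $\kappa^a$. For each sample, draw a fresh $\beta_0$ uniformly from the ball of radius $2\sqrt{\kappa n}$.

When $\beta$ is revealed, call a sample *matched* if
$$|\omega(z,\beta-\beta_0)|\le\kappa^{s-1/2-2\delta}|z|\quad\text{for all }z\in\mathcal K .$$
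This event is independent of $\alpha$. It confines $\beta_0$ in $n-k$ real directions, so its probability is at least $c\,\kappa^{-(1-s+2\delta)(n-k)}$.

For a matched sample, split $\Delta$ into its parts along and orthogonal to $\mathcal K$. Proposition 2 gives $|\omega(\Delta,\beta-\beta_0)|\le C\kappa^{-\delta}$, and so
$$\|\omega(\Delta,\beta)\|_{2\pi}\le\delta+C\kappa^{-\delta}$$
except with probability $R^{-b}$. Thus $e^{i\omega(\hat\alpha,\beta)}$ has bias at most $\epsilon/2$ for large $\kappa$. By Chebyshev's inequality, $O(\epsilon^{-2})$ matched samples suffice, which gives
$$N\le C\epsilon^{-2}\kappa^{(1-s+2\delta)(n-k)}.$$
Let $\delta\to0$ and $a(s)\to a$. The exponent tends to $(n^2-ak^2)/(n+k)$, which completes the proof of Theorem 1. ∎

## IV. Equal gains

### A. Below twice the Nyquist rate

We prove Theorem 3(i). Write $x_t=M^{-1/2}\sum_{f=0}^{M-1}a_fe^{2\pi ift/M}$, where $a_f=\alpha_f$ for $f<n$ and $a_f=0$ otherwise. Pair each tone $f<M/2$ with $f'=f+M/2$. Exactly $k$ pairs have $f$ in the band and $f'$ outside it. The other pairs form a set $I$ of $n-k$ tones, all in the band.

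Let $\alpha\sim G_S$, and add independent noise $G_{1/S}$ to the empty tones. A displacement $z$ moves a state of energy $E$ by at most $C|z|\sqrt{E+1}$ in trace distance. The added noise therefore changes the record of one sample by at most $CM\sqrt{(E+1)/S}$ in total variation. This bound is uniform in $\alpha$ and in the scheme.

Now apply a partial transposition [16]. In the odd bins, conjugate the probes and POVM elements in the Fock basis, and replace $x_t$ by $\bar x_t$. Positivity and all probabilities are unchanged. The likelihood becomes $\operatorname{Tr}[\Pi_oW(a)\rho_oW(a)^\dagger]$, where the Weyl operators $W$ have symplectic form
$$\sum_t(-1)^t\omega(x_t,\tilde x_t)=\sum_{f<M/2}\big[\omega(a_f,\tilde a_{f'})+\omega(a_{f'},\tilde a_f)\big].$$

For any $\ell>0$, canonical coordinates for one pair are
$$b_+=\frac{\ell^{-1}a_f+\ell a_{f'}}{\sqrt2},\qquad b_-=\frac{\ell^{-1}\bar a_f-\ell\bar a_{f'}}{\sqrt2}.$$
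Take $\ell=1$ for the pairs in $I$ and $\ell=\sqrt S$ for the others. After a Gaussian unitary, $W=D(b_I)\otimes D(b_{\rm rest})$. The map $\alpha_I\mapsto b_I$ is a real isometry, and $b_{\rm rest}\sim G_1$ independently of $b_I$.

The channel $\mathcal N_1$ is heterodyne detection followed by preparation of a coherent state. Averaging over $b_{\rm rest}$ therefore gives
$$\mathsf P(o|b_I)=\int_{\mathbb C^{2k}}\frac{dz}{\pi^{2k}}\operatorname{Tr}\big[\langle z|\Pi_o|z\rangle\,D(b_I)\,\langle z|\rho_o|z\rangle\,D(b_I)^\dagger\big].$$
Both partial matrix elements are positive operators on $n-k$ modes. Lemma 2 gives $G_{1/v}*\mathsf P\le v^{n-k}\,G_v*\mathsf P$.

Apply (S1) and (S2) with the identity coupling on these modes. For the original process we obtain
$$\mathbb E\,e^{-v|\alpha_I-\hat\alpha_I|^2}\le\Big(\frac1S+\frac1v\Big)^{n-k}+CM\sqrt{\frac{E+1}{S}} .$$
Lemma 1 and the limit $S\to\infty$ finish the proof. ∎

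### B. At and above twice the Nyquist rate

We prove Theorem 3(ii). For $M\ge2n$, we have $\sum_te^{2\pi it/M}x_t^2=0$, because $1\le f_1+f_2+1<M$ for any two tones in the band. Consequently the map
$$\alpha\mapsto\big(\sqrt2\,\mathrm{Re}(e^{i\pi t/M}x_t)\big)_t$$
is a real isometry.

Homodyne detection of squeezed vacua with $\sinh^2r$ photons reads these quadratures with independent noise of variance $e^{-2r}/2$. The least-squares estimate is $\alpha$ plus noise distributed as $G_{e^{-2r}}$. Bell measurement with the same probe energy returns $x$ plus noise $G_{e^{-2r}}$ [1], and applying $A^\dagger$ gives an estimate with the same distribution. ∎
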